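# AUDITING RANKING QUALITY WITH POOLED TESTS: THE MINIMAX COST OF CHECKING AN AUC CLAIM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many adaptive group tests are needed to check a reported AUC. For $s\ge2$ positives among $d\ge2s$ ranked items and a claimed value $a$, let $\Delta=s(d-s)\min\{a,1-a\}$. If the claim is trusted, recovering the positives is known to cost $\Theta(F_s(\Delta))$ for $\Delta\ge2$, where $F_s(x)=\min\{x,s\}+s\log(1+x/s^2)$. We prove that checking the claim with error probability $\delta$ costs $\Theta(1+F_s(\min\{\Delta,s^3/\delta\}))$, for every feasible claim and every $0\le\delta\le1/3$. At error $1/3$ we also find the leading constant: the cost is $(1+o(1))s\log_2\min\{\Delta/s^2,s\}$ whenever this minimum diverges. A one-bit verdict is therefore as expensive as finding every positive until $\Delta$ reaches $s^3$, after which its cost stops growing. The lower bound rests on a lemma showing that any cheaper algorithm leaves many items with conditionally independent labels. The same lemma gives sharp budgets for estimating AUC and for gapped group testing. In particular, distinguishing $k$ from $k+1$ positives among $n\ge k^2$ items costs $(1+o(1))k\log_2k$ tests.

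## 1 INTRODUCTION

Confirming that a ranking has AUC 0.99 can take as many pooled tests as identifying all of its positives, even to first order. Suppose a laboratory receives a ranked list together with a reported AUC, and has access to the labels only through pooled tests. Before relying on the report, it wants to know whether the number is correct. When is that cheaper than doing the whole screen?

We use the model of Anonymous (2026). Items are identified with their ranks in $[d]$, an unknown support $S$ has known size $s$, and a query reports whether a chosen pool meets $S$. With $\Sigma(S)=\sum_{x\in S}x$, the displacement of $S$ is

$$D(S)=\Sigma(S)-\frac{s(s+1)}2=s(d-s)\,(1-\mathrm{AUC}(S)). \tag{1}$$

That work characterizes recovery under the promise that $S$ lies in the exact-AUC class $\mathcal C_D=\{S:D(S)=D\}$. We study the cost of deciding whether the promise holds, and call this task an *audit*.

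Two standard lower-bound methods fail for audits. The output is one bit, so counting outputs gives nothing. Every verdict also has a one-query certificate, because a negative answer on the complement of $S$ determines $S$.

**The recovery curve, truncated.** Let $V_\delta(d,s,D)$ be the minimax audit budget at error $\delta$, and let $\Delta=\min\{D,s(d-s)-D\}$. We prove

$$V_\delta(d,s,D)=\Theta\big(1+F_s(\min\{\Delta,s^3/\delta\})\big),\qquad F_s(x)=\min\{x,s\}+s\log(1+x/s^2). \tag{2}$$

Here $F_s$ is the recovery curve. Deterministic audits follow it everywhere. Randomized audits leave it at $\Delta=s^3/\delta$, beyond which their cost has the same order for every population size and every claim.

**No first-order saving before the transition.** At error $1/3$ the budget is $(1+o(1))s\log_2\min\{\Delta/s^2,s\}$. For $s^2\ll\Delta\le s^3$, it is thus asymptotically optimal to recover the support as though the claim were true and then verify it. For a claim of 0.99, with $s$ and $d/s$ diverging, the cost is $(1+o(1))s\log_2\min\{d/s,s\}$.

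The proof reveals most of the positives to the analyst. Every query containing a revealed positive is then explained, and an item lying in no other query is *free*: its label cannot affect the transcript. We show that free items are numerous inside every prescribed large set. Fourier inversion then shows that the algorithm cannot distinguish the claimed rank sum from a nearby one.

**Estimation and counting.** The same lemma shows that estimating AUC within $\varepsilon\in[1/s,1/4]$ costs $\Theta(s\log(1+\min\{d/s,1/(s\varepsilon^2)\}))$, with a sharp constant when the minimum diverges. It also shows that distinguishing $k$ from $k+g$ positives among $n$ items costs $(1+o(1))k\log_2\min\{n/k,k/g^2\}$ when that minimum diverges.

**Related work.** We take the classes, the recovery curve, and two prescribed-sum families from Anonymous (2026), and search procedures from Hwang (1972) and Triesch (1996). We know of no earlier study of checking or estimating AUC with OR queries.

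The closest literature concerns the number of positives. Exact counting takes $O(k\log(k/\delta))$ tests (Cheng, 2011; Bshouty et al., 2020). The latter paper's lower bound, $(1-o(1))k\log_2(1/(2\delta))$ for $n=k^{\omega(1)}$, is linear at constant error. Ambainis et al. (2016) determine the randomized cost of the gapped problem up to logarithmic factors. Falahatgar et al. (2016) and Bshouty et al. (2018) study approximate counting.

Sağlam (2018) proves an $\Omega(k\log(k/\delta))$ communication bound for $k$-Hamming distance when $k^2<\delta n$. Combined with constant-overhead simulation of equality queries (Harms and Riazanov, 2024), this implies the order $\Omega(k\log k)$ for exact counting in that range. Our counting theorem adds the leading constant and the dependence on both $g$ and $n$.

Several ideas below have precedents. Algorithm 1 adapts the almost-linear fingerprints used for multiparty addition by Viola (2015). Lemma 2 runs an algorithm on a deficient support, as Bshouty et al. (2018) do. Free items are an adaptive counterpart of the disguised items of non-adaptive testing (Aldridge, 2019). The comparison of three cardinalities in Appendix B follows Sağlam's use of near log-convexity.

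## 2 PROBLEM SETUP AND AUDIT BUDGETS

Throughout, $s\ge2$, $d\ge2s$, and $h=d-s$. Queries are noiseless, may have any size, and cost one unit. Logarithms without a base are natural. We write $\{z\}$ for the fractional part of a real number, $\|z\|$ for its distance to the nearest integer, and $H_2$ for binary entropy in bits.

**Audit budget.** For an integer $0\le D\le sh$, let $V_\delta(d,s,D)$ be the least $t$ such that some distribution over depth-$t$ OR decision trees decides whether $S\in\mathcal C_D$, with error at most $\delta$ on every size-$s$ support. Write $V=V_{1/3}$. The case $\delta=0$ is the deterministic budget, and we set $1/0=\infty$.

We complete each tree arbitrarily on impossible answer sequences, so that it can be run on sets of any size. Reversing the ranks exchanges $D$ with $sh-D$. In proofs we therefore assume $D=\Delta\le sh/2$.

**Known results.** We use the following facts.

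* **(K1)** At most $s$ positives among $B\ge s$ items can be found deterministically with $s\log_2(B/s)+O(s)$ queries (Hwang, 1972).
* **(K2)** A member of a known family $\mathcal E$ of $s$-sets can be found deterministically with at most $\log_2|\mathcal E|+s$ queries (Triesch, 1996).

The next three are from Anonymous (2026, Appendices A.3–A.7), for $D\le sh/2$.

* **(K3)** The deterministic recovery budget $M_{\rm det}$ on $\mathcal C_D$ is $O(F_s(D))$, and $|\mathcal C_D|\le(e^2(1+D/s^2))^s$.
* **(K4)** If $s\ge3$ and $D\ge2$, some $(s+2)$-set $I$ contains $N\ge\max\{2,\min\{D,s\}/4\}$ disjoint pairs such that deleting any one pair from $I$ leaves a member of $\mathcal C_D$.
* **(K5)** If $D\ge4s^2$ and $r=\max\{1,\lfloor(s-1)/2\rfloor\}$, there are a set $P$ and $N\ge D/(2s)$ disjoint equal-sum pairs outside $P$ such that the union of $P$ with any $r$ pairs belongs to $\mathcal C_D$.

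## 3 THE EXACT-AUC AUDIT CURVE

**Theorem 1 (Audit complexity).** *For all $s\ge2$, $d\ge2s$, $0\le D\le sh$, and $0\le\delta\le1/3$,*

$$V_\delta(d,s,D)=\Theta\big(1+F_s(\min\{\Delta,s^3/\delta\})\big),$$

*with universal implicit constants.*

**Theorem 2 (Leading constant).** *Let $m=\min\{\Delta/s^2,s\}$. As $m\to\infty$, uniformly in the other parameters,*

$$V(d,s,D)=(1+o(1))\,s\log_2m.$$

*If also $\Delta\le s^3$, then $V=(1+o(1))M_{\rm det}$.*

Table 1: The four regimes at error $1/3$.

| Displacement | Audit budget | Compared with recovery | Lower-bound mechanism |
|---|---|---|---|
| $2\le\Delta\le s$ | $\Theta(\Delta)$ | Same order | Mismatched pairs |
| $s\le\Delta=O(s^2)$ | $\Theta(s)$ | Same order | Mismatched pairs |
| $s^2\ll\Delta\le s^3$ | $(1+o(1))s\log_2(\Delta/s^2)$ | Same leading term | Free items |
| $\Delta\ge s^3$, $s\to\infty$ | $(1+o(1))s\log_2s$ | Recovery keeps growing | Free items |

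This section proves both theorems except for the lower bound in Theorem 2, which occupies Section 4.

### 3.1 Upper bounds from recovery and fingerprints

Run a deterministic recovery tree for $\mathcal C_D$. Accept if its output $\widehat S$ belongs to $\mathcal C_D$ and the pool $[d]\setminus\widehat S$ is negative. A true claim is always accepted, and acceptance forces $S=\widehat S$. By (K2) and (K3),

$$V_0\le M_{\rm det}+1,\qquad M_{\rm det}=O(F_s(\Delta)),\qquad M_{\rm det}\le s\log_2(1+\Delta/s^2)+4s. \tag{3}$$

For large $\Delta$, we recover fingerprints of the positives instead.

**Algorithm 1** Fingerprint audit, for $\delta>0$

1. Set $T=D+s(s+1)/2$ and $L=\lceil s^2/\delta\rceil$. Draw $\alpha$ uniformly from $[0,1)$.
2. Put item $x$ in cell $\xi(x)=\lfloor L\{\alpha x\}\rfloor$.
3. Treating cells as items, use (K1) to find the set $J$ of cells containing a positive.
4. Accept if $|J|=s$ and $\{\alpha T-L^{-1}\sum_{j\in J}j\}<s/L$. Otherwise reject.

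Every nonzero integer multiple of $\alpha$ is uniform modulo one. Two items therefore share a cell with probability at most $2/L$, so $\Pr(|J|<s)\le s(s-1)/L\le\delta$. When $|J|=s$,

$$0\le\sum_{x\in S}\{\alpha x\}-\frac1L\sum_{j\in J}j<\frac sL .$$

Hence a true claim is accepted whenever $|J|=s$. A false claim is accepted only if $\|\alpha(\Sigma(S)-T)\|<s/L$, which has probability at most $2s/L\le\delta$. Thus

$$V_\delta\le s\log_2(s/\delta)+O(s). \tag{4}$$

Equations (3) and (4) give the upper bounds in both theorems. Once the lower bound in Theorem 2 is proved, (3) also gives its comparison with $M_{\rm det}$.

### 3.2 Lower bounds from mismatched pairs

In (K4) and (K5), write the pairs as $\{a_j,b_j\}$. They have a common sum, which a mismatched pair $\{a_i,b_j\}$ with $i\ne j$ does not share.

**Lemma 1 (Boundary cost).** *For $\delta\le1/3$, $V_\delta=\Omega(1+\min\{\Delta,s\})$.*

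*Proof.* Both verdicts occur, so at least one query is necessary. We may therefore assume that (K4) applies. The claim is true on each $I\setminus\{a_j,b_j\}$ and false on each $I\setminus\{a_j,b_{j+1}\}$, with indices modulo $N$.

Fix a depth-$t$ tree and follow its path on $I$. A query $Q$ on this path changes its answer upon deletion of a pair only if $Q\cap I$ is a nonempty subset of that pair. Within each family the deleted pairs are disjoint, so at most $t$ members of that family leave the path. The average acceptance probabilities on the two families thus differ by at most $t/N$. Averaging over trees gives $t/N\ge1/3$. □

**Lemma 2 (Confidence cost).** *Let $m'=\min\{\Delta/s^2,1/\delta\}$. If $m'$ exceeds a universal constant, then $V_\delta=\Omega(s\log m')$.*

*Proof.* Use (K5), and first suppose $r\ge2$. Choose a uniform $(r-1)$-subset $J$ of $[N]$, and then uniform distinct indices $i,j\notin J$. Let $S_J$ consist of $P$ and the pairs indexed by $J$. The claim is true on $S_J\cup\{a_i,b_i\}$ and false on $S_J\cup\{a_i,b_j\}$.

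Fix a depth-$t$ tree and run it on $S_J$. Let $Z\supseteq J$ index the pairs that meet no negative query. There are at most $2^t$ possibilities for $Z$. With $u=2^{-(t+1)/(r-1)}$, a union bound gives

$$\Pr(|Z|\le uN)\le2^tu^{r-1}=1/2.$$

Suppose $uN\ge4r$. Then $i,j\in Z$ with probability at least $\frac12(3u/4)^2\ge u^2/4$. In that event both supports follow the path of $S_J$, and one verdict is wrong. Averaging over trees gives $u^2/4\le2\delta$. If instead $uN<4r$, then $u<4s^2/D$. In either case,

$$t+1\ge(r-1)\log_2\min\{D/(4s^2),(8\delta)^{-1/2}\}.$$

This suffices because $r-1\ge s/8$.

If $r=1$, then $s\le4$, and we use the usual argument for equality testing. Along the path of $P\cup\{a_i,b_i\}$, record whether each query contains $a_i$ and whether it contains $b_i$. There are at most $4^t$ records, and each determines its path. If $i\ne j$ have the same record, then $P\cup\{a_i,b_j\}$ follows that path too. For independent uniform $i,j$, this has probability at least $4^{-t}-1/N$. Hence $4^{-t}\le2\delta+1/N\le3/m'$. □

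### 3.3 Completing the curve

Put $y=\min\{\Delta/s^2,s/\delta\}$. The target in Theorem 1 is $1+\min\{\Delta,s\}+s\log(1+y)$.

If $\Delta\le s^2$, the last term is at most $\Delta/s\le\min\{\Delta,s\}$, so Lemma 1 suffices.

If $\Delta>s^2$, Lemma 1 gives $\Omega(s)$. Theorem 2 and Lemma 2 give $\Omega(s\log m)$ and $\Omega(s\log m')$, with bounded values of $m$ or $m'$ covered by $\Omega(s)$. Since $1\le y\le mm'$, these bounds imply $V_\delta=\Omega(s+s\log(1+y))$. □

## 4 FREE ITEMS AND THE LEADING CONSTANT

### 4.1 Labels that a cheap algorithm leaves independent

Fix $0<\eta\le10^{-3}$ and put

$$\kappa=\frac{1-5\eta}{1+H_2(\sqrt\eta)}.$$

Note that $\kappa\to1$ as $\eta\to0$.

**Lemma 3 (Free items).** *Let $m\le\min\{2k,n/k\}$ be sufficiently large in terms of $\eta$, and put $\Lambda=\frac\eta2km^{\eta-1}$. Let $S$ contain each of $n$ items independently with probability $p=k/n$. Run a randomized algorithm with budget $t\le\kappa k\log_2m$. There are a random variable $\Pi$, an event $G$ determined by $\Pi$, and a number $q\in[\eta p,p]$ such that:*

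**(a)** *$\Pi$ determines the output, a set $U$ of items, and $S\setminus U$. Given $\Pi$, the items of $U$ are positive independently with probability $q$.*

**(b)** *$\Pr(G^c\mid S)\le\sqrt\eta$ for every value of $S$.*

**(c)** *For every fixed set $W$ of at least $(1-\eta)n$ items,*

$$\Pr\big(G\text{ and }q|U\cap W|<\Lambda\big)\le3e^{-\eta^2k/2}.$$

*Proof.* Condition on the tree, which will be part of $\Pi$. Mark each positive independently with probability $1-\eta$, and let $A$ be the marked set. Call a query on the path of $S$ *exposed* if it misses $A$. Let $Z$ be the set of items in no exposed query, so that $A\subseteq Z$. Set

$$U=Z\setminus A,\qquad\Pi=(\text{tree},A,U,S\setminus U).$$

For (a), keep $A$ fixed and change the labels in $U$ arbitrarily. Queries meeting $A$ remain positive, and exposed queries are disjoint from $U$. The path and $\Pi$ are therefore unchanged. Thus the outcomes giving a particular value of $\Pi$ are exactly those with the specified $A$ and $S\setminus U$, with $S\cap U$ unrestricted. The underlying law is a product law, so (a) holds with

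$$q=\frac{\eta p}{1-p+\eta p}.$$

For (b), let $G$ be the event that at most $\sqrt\eta\,t$ positive queries are exposed. Given $S$, the path is fixed, and each positive query is exposed with probability at most $\eta$. Markov's inequality gives the claim.

For (c), note that all negative queries are exposed. Hence $Z$ is determined by the leaf and the list of exposed positive queries. On $G$, it belongs to a fixed family $\mathcal Z$ with

$$|\mathcal Z|\le2^t\,2^{tH_2(\sqrt\eta)}\le m^{(1-5\eta)k}.$$

Put $u=m^{\eta-1}$ and $k_0=\lceil(1-3\eta)k\rceil$. For a fixed $Z'\in\mathcal Z$ with $|Z'\cap W|\le un$,

$$\Pr(|A\cap Z'\cap W|\ge k_0)\le\frac{(uk)^{k_0}}{k_0!}\le(3u)^{k_0}\le3^km^{-(1-4\eta)k}.$$

The union over such $Z'$ has probability at most $(3m^{-\eta})^k\le e^{-k}$.

The variable $|A|$ has mean $(1-\eta)k$, and $|A\cap W|$ has mean in $[(1-2\eta)k,k]$. By Chernoff's inequalities, $|A|\le k$ and $|A\cap W|\ge k_0$ except with probability $2e^{-\eta^2k/2}$.

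Outside these exceptional events, $G$ and $A\subseteq Z$ force $|Z\cap W|>un$. Since $un\ge m^\eta k\ge2k$,

$$q|U\cap W|\ge\eta p\,(un-k)\ge\eta uk/2=\Lambda. \qquad\square$$

In applications, $\eta$ is fixed and $m\to\infty$. Then $k\to\infty$ and $\Lambda\ge\eta k^\eta/4$. We call a quantity *negligible* if it is $\exp(-\Omega_\eta(k^\eta))$. Because $k$ is a mode of $|S|$ and $\operatorname{Var}|S|\le k$, Chebyshev's inequality gives

$$\Pr(|S|=k)=\Omega(k^{-1/2}). \tag{5}$$

Negligible events therefore remain negligible after conditioning on $|S|=k$.

### 4.2 Two rank sums that cannot be distinguished

We now prove the lower bound in Theorem 2. Put $k=s-1$, and suppose an audit has budget at most $\kappa k\log_2m$. We derive a contradiction for all sufficiently large $m$. Letting $\eta\to0$ then finishes the proof.

**Centering the claim.** Let $T=D+s(s+1)/2$, and choose $z\in[k]$ with $z\equiv T\pmod k$. Set

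$$c=(T-z)/k,\qquad w=\lfloor ms/2\rfloor,\qquad n=2w+1.$$

From $D\ge ms^2$ we get $c\ge ms$, so $c-w>z$. From $T\le s(d+1)/2$ we get $c+w\le3c/2\le d$ for large $s$. Also $mk\le n\le s^2+1$.

Let $X$ contain each point of $\{-w,\dots,w\}$ independently with probability $k/n$, and run the audit on $\{z\}\cup(c+X)$. This is an OR algorithm on $X$, so Lemma 3 applies to $X$. Define

$$E_y=\{|X|=k,\ \Sigma(X)=y\},\qquad\pi_y=\Pr(E_y).$$

On $E_y$, the support has size $s$ and displacement $D+y$.

The numbers $\pi_y$ are proportional to the coefficients of a Gaussian binomial coefficient. They are symmetric about zero and, by Sylvester's theorem, unimodal (see O'Hara, 1990). Given $|X|=k$, the variance of $\Sigma(X)$ is at most $kw^2$. Chebyshev's inequality and (5) yield

$$\pi_y\le\pi_0,\qquad\pi_0=\Omega\big(1/(nk)\big). \tag{6}$$

**Choosing the false instances.** Let $K=\lceil6/\eta\rceil$ and $g=K!$. We compare $E_0$ with $E_g$, whose sums agree modulo every integer up to $K$. Let $f$ indicate that $G$ holds and the audit accepts. Correctness, Lemma 3(b), and (6) give

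$$\mathbb E[f1_{E_0}]-\mathbb E[f1_{E_g}]\ge\big(\tfrac23-\sqrt\eta\big)\pi_0-\tfrac13\pi_g\ge\pi_0/4. \tag{7}$$

For $\phi,\theta\in[0,1)$, put

$$\chi(x)=e^{2\pi i(\phi+\theta x)},\qquad\widehat f(\phi,\theta)=\mathbb E\Big[f\prod_{x\in X}\chi(x)\Big].$$

By Fourier inversion in $(|X|,\Sigma(X))$, the left side of (7) is at most

$$\int_0^1\!\!\int_0^1|1-e^{-2\pi ig\theta}|\;|\widehat f(\phi,\theta)|\,d\phi\,d\theta. \tag{8}$$

**Frequencies that miss the shift.** The set where $\|g\theta\|\le Kg/n$ has measure at most $2Kg/n$. On it, the integrand is at most $2\pi Kg/n$. Its contribution is $O_\eta(n^{-2})$, which is $O_\eta(\pi_0/m)$ by (6) and $n\ge mk$.

**Frequencies damped by free items.** For every other $\theta$, we have $\|j\theta\|>K/n$ for $1\le j\le K$, because $j$ divides $g$. Summing a geometric series gives

$$\Big|\sum_{x=-w}^w\chi(x)^j\Big|\le\frac1{2\|j\theta\|}\le\frac n{2K}.$$

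Expanding the square below, we obtain

$$\sum_{x=-w}^w\Big|\frac1K\sum_{j=0}^{K-1}\chi(x)^j\Big|^2\le\frac nK+\frac n{2K}.$$

If $|1-\chi(x)|\le1/K$, the inner average is within $1/2$ of one, so $x$ contributes at least $1/4$. There are at most $6n/K\le\eta n$ such points. Hence Lemma 3(c) applies to

$$W=\{x:|1-\chi(x)|>1/K\}.$$

The value of $f$ is determined by $\Pi$. Moreover, $q\le1/2$ and

$$|1-q+q\chi(x)|^2=1-q(1-q)|1-\chi(x)|^2.$$

Conditioning on $\Pi$ and using parts (a) and (c),

$$|\widehat f(\phi,\theta)|\le\mathbb E\Big[1_G\prod_{x\in U}|1-q+q\chi(x)|\Big]\le3e^{-\eta^2k/2}+e^{-\Lambda/(4K^2)}.$$

This bound is negligible, uniformly in $\phi$ and $\theta$, whereas $\pi_0=\Omega(s^{-3})$. Thus (8) is $o(\pi_0)$, contradicting (7). □

## 5 ESTIMATION, COUNTING, AND EXACT EVALUATION

### 5.1 The cost of approximate AUC

Let $\mathrm{Est}(d,s,\varepsilon)$ be the least budget for estimating AUC within additive error $\varepsilon$, with probability at least $2/3$ on every size-$s$ support. No claim is supplied.

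**Theorem 3 (AUC estimation).** *For $1/s\le\varepsilon\le1/4$, put $m=\min\{d/s,1/(s\varepsilon^2)\}$. Then*

$$\mathrm{Est}(d,s,\varepsilon)=\Theta(s\log(1+m)).$$

*As $m\to\infty$, the budget is $(1+o(1))s\log_2m$.*

The sampling rate $\varepsilon^{-2}$ holds down to $\varepsilon=s^{-1/2}$. Below that point the cost grows only logarithmically in $1/\varepsilon$. When $s\ll d\le s^2$, accuracy $d^{-1/2}$ already costs as much as unrestricted recovery, to first order. Appendix A gives the proof.

### 5.2 Gapped group testing

Let $\mathrm{Gap}(n,k,g)$ be the least budget for distinguishing $|S|=k$ from $|S|=k+g$ among $n$ items, with error at most $1/3$.

**Theorem 4 (Gapped counting).** *For $g\ge1$, put $m=\min\{n/k,k/g^2\}$. As $m\to\infty$,*

$$\mathrm{Gap}(n,k,g)=(1+o(1))\,k\log_2m.$$

For $k\ll n\le k^2$, deciding between $k$ and $k+1$ positives thus has the same leading cost as finding them all. Appendix B gives the proof.

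### 5.3 Checking versus computing

The audit budget is $O(s\log s)$ for every $d$. Computing the exact AUC admits no such bound, although it can be cheaper than recovery.

**Proposition 1 (Exact evaluation).** *For all $s\ge2$ and $d\ge2s$,*

$$\frac{s\log\lfloor d/s\rfloor-\log3}{\log(s+1)}\le\mathrm{Est}(d,s,0)\le\Big\lceil\frac{\log(2sd)}{2\log s}\Big\rceil\big(s\log_2s+O(s)\big).$$

If $s\to\infty$ and $d=s^{\omega(1)}$, the upper bound is asymptotically half the unrestricted recovery budget. Appendix C gives the proof. Theorem 3 settles the order of exact evaluation when $d$ is polynomial in $s$. For superpolynomial $d$ our bounds differ by up to a factor of order $\log s$, and we have not closed this gap.

**Conclusion.** Checking membership in an exact-AUC class has the same order of cost as searching the class until $\Delta=s^3/\delta$. At constant error, the two costs agree to first order for $s^2\ll\Delta\le s^3$. Free items explain this agreement, and fingerprints explain where it ends. The free-item lemma makes no reference to rankings, which is why it also determines the cost of counting positives.

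## A PROOF OF THE ESTIMATION THEOREM

### A.1 An occupancy estimator

We use the linear-counting estimator of Whang et al. (1990).

**Lemma 4 (Occupancy).** *Place $y$ positives independently and uniformly in $B\ge\max\{2,2y\}$ cells. The number $N$ of occupied cells determines an estimate $\widehat y$ with*

$$\mathbb E(\widehat y-y)^2\le4y^2/B,\qquad|\mathbb E\widehat y-y|\le2y^2/B^2.$$

*Proof.* We have $\mathbb EN=\psi(y)$, where $\psi(y)=B(1-(1-1/B)^y)$. Resampling one positive changes $N$ by at most one, and does so with probability at most $2y/B$. The Efron–Stein inequality gives $\operatorname{Var}N\le y^2/B$.

Set $\widehat y=\psi^{-1}(N)$. Both $N$ and $\mathbb EN$ lie in $[0,B/2]$. On this interval, the first and second derivatives of $\psi^{-1}$ are bounded by $2$ and $4/B$. Taylor's theorem at $\mathbb EN$ gives both claims. □

### A.2 Upper bounds

Recovery costs $s\log_2(d/s)+O(s)$, so assume $m=1/(s\varepsilon^2)\le s$. Since $h\ge d/2$, it suffices to estimate $\Sigma(S)/d$ within $\varepsilon s/2=\frac12\sqrt{s/m}$.

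If $m\le1$, form a pool by including each $x$ independently with probability $1-e^{-x/(sd)}$. The pool is negative with probability $e^{-\Sigma(S)/(sd)}\in[1/e,1]$. Hence $O(\varepsilon^{-2})=O(sm)$ independent pools suffice.

If $m>1$, put $M=Cm$ for a large universal constant $C$, and $L=\lceil\sqrt M\rceil$. The algorithm has three steps.

1. **Rounding.** Round each $Lx/d$ to an adjacent integer, independently and without bias, and call the result the *level* of $x$. Let $s_l$ count the positives at level $l$. Then $\sum_l(l/L)s_l$ has mean $\Sigma(S)/d$ and variance at most $s/M$.

2. **Crude counts.** For each level $l$ and each power of two $1\le j\le4s$, sample pools from that level at rate $1-2^{-1/j}$. Such a pool is negative with probability $2^{-s_l/j}$. With $O(L\log^2s)=O(s)$ queries, all these probabilities are estimated within $0.1$, with probability at least $0.99$. On that event, the first $j$ with estimate at least $0.6$ is a number $\bar s_l$ satisfying $s_l\le\bar s_l\le4s_l+1$. Abort if some $\bar s_l$ is undefined or their sum exceeds $4s+L+1$.

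3. **Occupancy.** Hash level $l$ independently into $\lceil M\bar s_l\rceil$ cells of its own. There are $O(ms)$ cells in total, so (K1) finds the occupied ones with $s\log_2m+O(s)$ queries. Apply Lemma 4 at each level and output $\sum_l(l/L)\widehat s_l$.

Condition on the levels and on valid crude counts. As an estimate of $\sum_l(l/L)s_l$, the output has variance at most $4s/M$ and bias at most $2(L+1)/M^2$. Its mean squared error is therefore $O(s/M)$. For large $C$, Chebyshev's inequality makes both this error and the rounding error at most $\frac14\sqrt{s/m}$, with overall probability at least $2/3$.

### A.3 The lower bound for bounded $m$

It suffices to prove $\Omega(\min\{s,\varepsilon^{-2}\})$. Put $\gamma=\max\{\varepsilon,2/\sqrt s\}$. If $\gamma>1/16$, the target is constant, and one query is needed to distinguish AUC zero from AUC one.

Otherwise draw independent bits $b_1,\dots,b_s$ and take $S=\{i+hb_i:i\in[s]\}$. Then $1-\mathrm{AUC}(S)$ is the mean of the bits. Compare the bit biases $1/2$ and $1/2+4\gamma$. In either case the mean deviates from the bias by $\gamma$ or more with probability at most $1/16$. The estimator therefore distinguishes the two cases with success probability greater than $0.6$.

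Simulate each query by reading bits. A pool containing a known positive, or both $i$ and $i+h$, is positive. For any other pool, read the unread bits $b_i$ for which it contains exactly one of $i$ and $i+h$, stopping at the first positive in the pool.

With fair bits, each query reads at most two bits in expectation. By the chain rule, the relative entropy of the fair record of reads with respect to the biased one is $O(t\gamma^2)$. Pinsker's inequality gives $t=\Omega(\gamma^{-2})$.

### A.4 The sharp lower bound

Apply Lemma 3 with $n=d$ and $k=s$ to an estimator with budget at most $\kappa s\log_2m$. Cut $[d]$ into consecutive blocks of length $b=\lfloor\eta d/2\rfloor$, the last possibly shorter. Apply part (c) to the complement of each union of two adjacent blocks. There are $O(1/\eta)$ such sets. Except with negligible probability, $G$ implies that every interval of diameter less than $b$ omits at least $\Lambda/q$ items of $U$.

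On this event, pair the $i$th smallest and $i$th largest items of $U$, for $i\le\ell=\lfloor\Lambda/(2q)\rfloor$. The interval spanned by a pair omits $2(i-1)<\Lambda/q$ items of $U$. Its endpoints therefore differ by at least $b$.

Given $\Pi$, the number $r$ of pairs containing exactly one positive is binomial with parameters $\ell$ and $2q(1-q)$. Its mean is at least $\Lambda/3$, so $r\ge\Lambda/6$ except with negligible probability.

Condition also on which pairs these are, and on all labels outside them. This fixes $|S|$ and the output, while the positive endpoints of the $r$ pairs remain independent and uniform. We now use the argument of Erdős (1945). The choices placing $\Sigma(S)$ in a given half-open interval of length $b$ form an antichain. By Sperner's theorem, they have probability at most $r^{-1/2}$.

Success confines $\Sigma(S)$ to an interval of length $2\varepsilon sh$. Since $\varepsilon s\ge1$ and $\varepsilon^2s^2\le s/m$, its conditional probability is

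$$O_\eta\big(\varepsilon s/\sqrt\Lambda\big)=O_\eta(m^{-\eta/2}).$$

By Lemma 3(b) and (5), the success probability given $|S|=s$ is at most $\sqrt\eta+o(1)<2/3$. Letting $\eta\to0$ completes the proof of Theorem 3. □

## B PROOF OF THE COUNTING THEOREM

Put $k'=k+g$. Since $m\to\infty$, we have $g\le\sqrt k$ and $k'=(1+o(1))k$.

**Upper bound.** One option is to recover $S$ by (K1). The other is to hash into $\lceil Ck^2/g^2\rceil$ cells and find the occupied ones. Lemma 4 then estimates $|S|$ with mean squared error at most $16g^2/C$, which suffices for a large constant $C$. The cheaper option costs $k'\log_2m+O(k)$.

**Lower bound.** Suppose the budget is at most $\kappa k'\log_2(m/2)$. Apply Lemma 3 with $k'$ and $m/2$ in place of $k$ and $m$. Then $g^2/\Lambda=O_\eta(m^{-\eta})=o(1)$.

Let $P_y$ be the law of $\Pi$ given $|S|=y$. For a value of $\Pi$, put $z=|U|$ and $j=k'-|S\setminus U|$. Call the value *good* if $\min\{j,z-j\}\ge\Lambda/2$.

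Use part (c) with $W=[n]$, followed by part (a) and Chernoff's inequalities. Except with negligible probability, $G$ implies

$$qz\ge\Lambda,\qquad qz/2\le|S\cap U|\le2qz.$$

When $|S|=k'$, we have $j=|S\cap U|$. As $q\le1/4$, part (b) and (5) give $P_{k'}(\text{good})\ge1-\sqrt\eta-o(1)$.

The binomial law of $|S|$ is log-concave. By part (a) and Bayes' rule, every good value therefore satisfies

$$\frac{P_{k'-g}(\Pi)\,P_{k'+g}(\Pi)}{P_{k'}(\Pi)^2}\ge\frac{\binom z{j-g}\binom z{j+g}}{\binom zj^2}=\prod_{i=1}^g\Big(1-\frac g{j+i}\Big)\Big(1-\frac g{z-j+i}\Big)\ge1-\frac{4g^2}\Lambda .$$

Let $\mathcal A$ be the set of good values on which the algorithm answers $k'$. Correctness gives $P_k(\mathcal A)\le1/3$ and, for large $m$, $P_{k'}(\mathcal A)>0.6$. Taking square roots above, summing over $\mathcal A$, and applying Cauchy–Schwarz yields

$$(1-o(1))\,P_{k'}(\mathcal A)^2\le P_k(\mathcal A)\,P_{k'+g}(\mathcal A)\le1/3.$$

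This is a contradiction, since $0.6^2>1/3$. Letting $\eta\to0$ proves Theorem 4. □

## C BOUNDS FOR EXACT EVALUATION

**Lower bound.** Take $s$ disjoint blocks of $N=\lfloor d/s\rfloor$ ranks, with one independent uniform positive in each. Fix a depth-$t$ tree. Supplement every positive answer with the index of the first block whose positive lies in the pool.

There are at most $(s+1)^t$ supplemented transcripts, and the inputs consistent with each form a product set. In a product set with more than one element, at most half of the elements have any given sum: fix all coordinates except one that can vary. The success probability is thus at most

$$\frac12+\frac{(s+1)^t}{2N^s}.$$

Averaging over trees gives $(s+1)^t\ge N^s/3$.

**Upper bound.** Put $b=s^2$ and $L=\lceil\log_b(2sd)\rceil$. By Bertrand's postulate, there is a prime $P\in(b^L/2,b^L]$, so $P>sd$. Choose independent uniform $\alpha\in\mathbb Z_P\setminus\{0\}$ and $\beta\in\mathbb Z_P$. Write each $y(x)=(\alpha x+\beta)\bmod P$ with $L$ digits in base $b$.

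Distinct items receive a uniform pair of distinct residues. They agree in a given digit with probability at most $(b^{L-1}-1)/(P-1)\le2/b$.

For each digit position, group the items by that digit and find the positive groups by (K1). This costs $s\log_2s+O(s)$. While there are fewer than $s$ positive groups, split each by independent fair coins and test both parts. A round costs at most $2s$ queries. After $i$ rounds, the expected number of unseparated positive pairs is at most $\binom s2(2/b)2^{-i}\le2^{-i}$. Each position therefore needs at most two rounds in expectation. By Markov's inequality, a total of $6L$ rounds suffices with probability at least $2/3$.

Once there are $s$ disjoint positive groups, each contains exactly one positive. This reveals the multiset of digits at that position. All positions together determine

$$\sum_{x\in S}y(x)\equiv\alpha\Sigma(S)+s\beta\pmod P.$$

Since $\Sigma(S)<P$, they determine $\Sigma(S)$ and hence the AUC. This proves Proposition 1. □
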